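# Noise-Optimal Adaptive Data Collection Across Multiple Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner collects $M$ samples per round from one of $K$ data sources, and in every round pays the excess worst-source loss of its current model. Zang et al. (2025) bound this *minimax regret* by $O(\sqrt{KT\ln T})$ after $T$ rounds. In their bound, and in those from group distributionally robust optimization, the coefficient of $\sqrt T$ grows with the Lipschitz constant and the range of the loss, even if every source is noiseless. We show that, up to logarithms, only the noise within each source needs to enter this coefficient. For convex losses with values in $[0,C]$ on a domain of diameter $D$, our algorithm Tier-OGD has regret

$$\tilde O\big(CK+(\sigma D+s\sqrt K)\sqrt{T/M}\big)$$

in every dimension, where $\sigma^2$ and $s^2$ bound the within-source variances of the gradient and the loss. No smoothness is assumed. A lower bound matches all three terms up to logarithmic factors. When only the expected losses are convex, a second algorithm has leading term $O((\sigma D+s\sqrt{K\ln K})\sqrt{T/M})$, with the dimension confined to an additive term.

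## 1. Introduction

When a model must perform well on several data sources and annotation is expensive, the learner has to decide where each new batch should come from. Zang et al. (2025) formalize this problem. Their algorithm, UCB-OGD, selects a source by an upper confidence bound and updates the model by online gradient descent (OGD) on stored data.

Their motivating example is a set of fixed traffic cameras. In such a system, frames from one camera may be much alike while different cameras pull the model in very different directions. Ideally, the annotation budget would pay for the variation within each camera, and the disagreement between cameras would be resolved by computation on stored data.

The usual sampling schemes do not give this separation. An even split of the budget multiplies the gradient-noise term by $\sqrt K$. Drawing the source at random turns disagreement between sources into gradient noise. Drawing fresh data from every source costs $K$ samples per update, and nonsmooth problems require many updates.

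We instead reuse each sample many times and keep an untouched block of data for every source. A source receives more data only when its untouched block is first used for training. The main work is to show that this happens rarely.

### 1.1. Related Work

**Adaptive Data Collection.** Let $L$ be the Lipschitz constant of the expected losses. With its constants displayed, Theorem 3.1 of Zang et al. (2025) gives regret of order
$$\big(L(D^2+1)+\sigma^2/L\big)\sqrt T+C\sqrt{KT\ln T/M},$$
plus a generalization term. That term is taken to be $O(\sqrt T)$, with a constant depending on model complexity. Zang et al. (2026) study a version without data replay and obtain $\tilde O(K^{1/4}T^{3/4})$.

**Group Distributionally Robust Optimization.** Suppose all sample gradients have norm at most $L_{\max}$, so that one may take $L,\sigma\le L_{\max}$. Then $n$ samples suffice for error $O((L_{\max}D+C\sqrt{K\ln K})/\sqrt n)$ (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023; Bai et al., 2025). Running these methods in doubling epochs and deploying the latest output gives minimax regret
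$$O\big(CK+(L_{\max}D+C\sqrt{K\ln K})\sqrt{T/M}\big).\tag{1}$$
This is the best general bound we know of. The lower bound of Soma et al. uses instances with large noise. Nguyen et al. (2024) reduce the dependence on $K$ under a sparsity condition, but retain the Lipschitz term. Sample reuse also appears in multi-distribution learning for VC classes (Zhang et al., 2024).

**Variance and Data Reuse.** For one smooth objective, a leading error term $\sigma D/\sqrt n$ is attainable (Lan, 2012). For one nonsmooth objective, Liu and Tong (2024) give Lipschitz-free bounds on the distance to a near-optimal point, while their excess-risk bounds retain the Lipschitz constant. We borrow two ideas. A holdout can be reused while it has not affected the analyst (Blum & Hardt, 2015; Dwork et al., 2015). Subgradient descent with small steps is nearly nonexpansive (Bassily et al., 2020).

### 1.2. Contributions

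- For convex losses, we replace $L_{\max}$ by $\sigma$ and $C$ by $s$ in the $\sqrt T$ term of (1), up to logarithmic factors. The bound is dimension-free, $\sigma D$ is not multiplied by any power of $K$, and the additive term is nearly linear in $K$.
- We prove a lower bound that matches this result, up to logarithmic factors, jointly in $K,T,M,C,D,\sigma$ and $s$, whenever $C\le LD$.
- When only the expected losses are convex, as in the theorem of Zang et al., we make the same replacements with no extra logarithm in the $\sqrt T$ term. Neither upper bound assumes a generalization estimate.

## 2. Problem Statement

**Notations.** There are $K\ge2$ unknown distributions $\mathcal D_1,\dots,\mathcal D_K$ and a loss $\ell(\theta,X)$ with gradient or subgradient $\nabla\ell(\theta,X)$. Write $\mu_k(\theta)=\mathbb E_{\mathcal D_k}\ell(\theta,X)$ and $\nabla\mu_k(\theta)=\mathbb E_{\mathcal D_k}\nabla\ell(\theta,X)$. Norms are Euclidean, $\Pi$ is projection onto the parameter set $\Theta$, and all selections are taken to be measurable. In our results, $O(\cdot)$ hides only absolute constants.

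**Optimization Objective.** We minimize $F(\theta)=\max_k\mu_k(\theta)$ over $\Theta$. Let $\theta^\star$ be a minimizer and $F^\star=F(\theta^\star)$.

**Algorithm Framework.** We use the general framework of Zang et al. (2025). In round $t$, an algorithm deploys a model $\theta_t$, chooses a source, and receives $M$ new samples from it. It then computes $\theta_{t+1}$ from the data collected so far.

**Definition 2.1** (Minimax Regret). The regret of an algorithm $\mathcal A$ is $R(\mathcal A_T)=\sum_{t=1}^T(F(\theta_t)-F^\star)$.

The following assumptions hold throughout, for all $k$ and all $\theta\in\Theta$.

**Assumption 2.2** (Bounded Loss and Convex Lipschitz Risk). We have $\ell(\theta,X)\in[0,C]$. Each $\mu_k$ is convex, with subgradient $\nabla\mu_k(\theta)$ of norm at most $L$.

**Assumption 2.3** (Domain). The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

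**Assumption 2.4** (Within-Source Noise). Samples are independent. For $X\sim\mathcal D_k$,
$$\mathbb E\|\nabla\ell(\theta,X)-\nabla\mu_k(\theta)\|^2\le\sigma^2,\qquad \operatorname{Var}\ell(\theta,X)\le s^2 .$$

The last condition adds no restriction, since it always holds with $s=C/2$. Fix any number $G\ge L+2\sigma+C/D$, and set
$$\Lambda=\ln(KTGD/C).$$
The notation $\tilde O$ hides powers of $\Lambda$.

## 3. Algorithms and Main Results

Both algorithms work in epochs and deploy the output of the previous epoch, starting from an arbitrary model. Within an epoch, sample requests are served from one buffer per source, and a round is spent whenever an empty buffer must be refilled. An epoch that requests $N$ samples therefore needs at most $K+N/M$ rounds.

**Tiers.** Fix an accuracy $a\in(0,C]$ and a positive integer $H$. Define
$$n_0=\big\lceil 2H(s^2/a^2+C/a)\big\rceil,\qquad n_j=2^{\lfloor j/H\rfloor}n_0 .$$
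*Tier* $(k,j)$ consists of $H$ groups, each containing $n_j$ fresh samples from source $k$. If $\hat\mu^1,\dots,\hat\mu^H$ are the empirical losses of these groups, the tier has loss and index
$$f_{k,j}(\theta)=\inf_{u\in\Theta}\Big\{\max_{h\le H}\hat\mu^h(u)+G\|\theta-u\|\Big\},\qquad \phi_{k,j}=f_{k,j}-6aj .$$
For convex losses, $f_{k,j}$ is convex and $G$-Lipschitz on $\mathbb R^d$. If the sample losses are themselves $G$-Lipschitz, it equals $\max_h\hat\mu^h$ on $\Theta$. Each tier has a fixed subgradient rule that depends only on its own data.

**Algorithm 1** One epoch of Tier-OGD

**Require:** $a$, $H$, and a fixed $x_1\in\Theta$.

1. Set $\kappa=GD/a$, $J=\lceil4\kappa^4\rceil$ and $\eta=D^2/(aJ)$.
2. Collect tier $(k,0)$ for every $k$.
3. For $i=1,\dots,J$:
   - Select the collected tier $(k,j)$ with the largest index $\phi_{k,j}(x_i)$, breaking ties lexicographically.
   - Set $x_{i+1}=\Pi(x_i-\eta\nabla f_{k,j}(x_i))$.
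   - Collect tier $(k,j+1)$ if it has not been collected.
4. Return $\bar x=J^{-1}\sum_{i=1}^Jx_i$.

**Tier-OGD.** Let $H=\lceil c_0\Lambda\rceil$ for a sufficiently large absolute constant $c_0$, and let $\epsilon_r=C2^{-r}$. Epoch $r=1,\dots,\lceil\log_2T\rceil$ runs Algorithm 1 on fresh data with $a=\epsilon_r/(9H^2)$. The final output is deployed in any remaining rounds.

**CV-OGD.** The second algorithm first stores $O(d\Lambda)$ samples per source. It runs OGD and multiplicative weights on estimates computed from this store. Occasional fresh samples correct the bias, with the stored estimates serving as control variates. Appendix A.1 gives the full specification.

**Theorem 3.1** (Minimax Regret). *Let Assumptions 2.2–2.4 hold.*

*(a) If every $\ell(\cdot,X)$ is convex, then*
$$\mathbb E[R(\text{Tier-OGD}_T)]=O\Big(CK+\Lambda^{7/2}(\sigma D+s\sqrt K)\sqrt{T/M}+\Lambda^6CK/M\Big).$$

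*(b) With no further assumption,*
$$\mathbb E[R(\text{CV-OGD}_T)]=O\Big(CK+(\sigma D+s\sqrt{K\ln K})\sqrt{T/M}+d\Lambda CK/M\Big).$$

For example, take $L=D=C=M=1$ and $\sigma,s\le\delta\le1$. Part (a) gives $\tilde O(K+\delta\sqrt{KT})$, whereas (1) and the UCB-OGD bound remain at least of order $\sqrt{KT}$.

Reuse is necessary for this gain. In high dimension, $n$ first-order queries leave worst-case error $\Omega(LD/\sqrt n)$ even without noise (Nemirovski & Yudin, 1983). Thus the bound in (a) is out of reach for methods that make one query per sample.

*Remark 3.2.* Tier-OGD uses $L$ and $\sigma$ only through the upper bound $G$, which enters the regret logarithmically. It therefore adapts to an unknown $\sigma$. Both algorithms take many gradient steps per round, so the improvement concerns data rather than computation. When the noise is maximal, (1) is better than part (a) by logarithmic factors.

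The three main terms in part (a) are all necessary.

**Proposition 3.3** (Minimax Lower Bound). *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $T,M\ge1$, $\sigma\ge0$, $0<s\le C/2$ and $C\le LD$. For every algorithm there is an instance with affine losses, in some dimension, that satisfies Assumptions 2.2–2.4 and has*
$$\mathbb E[R(\mathcal A_T)]\ge c\min\Big\{CT,\ CK+(\sigma D+s\sqrt K)\sqrt{T/M}\Big\}.$$

The proof is in Appendix A.2. Since regret never exceeds $CT$, this determines the optimal dimension-free regret for convex losses up to powers of $\Lambda$.

## 4. Proof of Main Results (Theorem 3.1)

We first analyze one epoch of Tier-OGD with convex losses. Assume $2^H\ge12\kappa^2$. Since $\kappa\ge1$, this gives $H\ge4$. Put
$$Q=H^2+H,\qquad \nu=a/(6G^2).$$
The parameter choices imply
$$\eta J=D^2/a=6\kappa^2\nu,\qquad 2\eta^2G^2J\le3a\nu,\qquad 24\sigma^2\nu\le a.\tag{2}$$

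**Concentration.** Call tier $(k,j)$ *accurate at* $y\in\Theta$ if
$$f_{k,j}(y)\le\mu_k(y)+a\tag{3}$$
and, for every $x\in\Theta$,
$$f_{k,j}(x)\ge\mu_k(y)+\langle\nabla\mu_k(y),x-y\rangle-a-\frac{2\sigma}{\sqrt{n_j}}\|x-y\|.\tag{4}$$

**Lemma 4.1** (Tier Concentration). *If $y$ is independent of a tier's data, that tier is accurate at $y$ with probability at least $1-(2H+1)e^{-H}$.*

*Proof.* Condition on $y$. By Bernstein's inequality, each group satisfies
$$\Pr\big[|\hat\mu^h(y)-\mu_k(y)|>a\big]\le2\exp\Big(-\frac{n_ja^2}{2s^2+2Ca/3}\Big)\le2e^{-H}.$$
By Chebyshev's inequality, a group's gradient error at $y$ exceeds $2\sigma/\sqrt{n_j}$ with probability at most $1/4$. This happens for all $H$ groups with probability at most $e^{-H}$.

Outside these events, (3) follows by taking $u=y$ in the definition of $f_{k,j}$. For (4), choose a group with small gradient error. Its tangent at $y$ lies below $\max_h\hat\mu^h$ on $\Theta$ and has slope of norm at most $L+2\sigma\le G$. The tangent therefore also lies below $f_{k,j}$, which gives (4). $\square$

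**Comparison Runs.** For the analysis, draw all tiers in advance. The *run* of an ordered finite family of convex functions starts at $x_1$ and takes $J$ projected subgradient steps of size $\eta$. Each step uses the first member with the largest current value. We consider three kinds of run.

- The *full run* uses all $\phi_{k,j}$ with $0\le j\le Q$. From now on $x_i$ denotes its iterates, and $\Phi$ denotes the maximum of its members.
- The *deleted run* of $(k,j)$ omits the single member $\phi_{k,j}$ from the full family.
- The *ghost run* of $(k,j)$ omits every $\phi_{k,j'}$ with $j'\ge j$. It adds the function $\mu_k-6aj-2a$, with subgradient $\nabla\mu_k$.

Let $\mathcal E$ be the event that every tier $(k,j')$ with $j'\le Q$ is accurate at all of the following points:

- the minimizer $\theta^\star$;
- the first $J$ iterates of its own deleted run;
- the first $J$ iterates of the ghost run of $(k,j)$, for every $j\le j'$.

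Each of these points is independent of tier $(k,j')$. There are at most $K(Q+3)^2J$ pairs of a tier and a point. Lemma 4.1 gives
$$\Pr[\mathcal E^c]\le60KH^5\kappa^4e^{-H}.\tag{5}$$
The next three lemmas are deterministic consequences of $\mathcal E$.

**Lemma 4.2** (Unused Tiers). *On $\mathcal E$, if the full run has not selected $(k,j)$ before step $i\le J$, then $|f_{k,j}(x_i)-\mu_k(x_i)|\le a$.*

*Proof.* Deleting a member that has not been selected changes none of the earlier steps. Hence $x_i$ is also the $i$th iterate of the deleted run. Apply (3) and (4) with $x=y=x_i$. $\square$

**Usage of the Tiers.** Let $U_{k,j}$ be $\eta$ times the number of steps at which the full run selects a tier $(k,j')$ with $j'\ge j$. Then $\sum_kU_{k,0}=D^2/a$. Define
$$j_k=\min\{j\ge0:\ n_j\ge1+24\sigma^2U_{k,0}/a\}.\tag{6}$$
The threshold in (6) is at most $1+6\kappa^2\le2^H$, so $j_k\le H^2$.

The central step shows that usage decays geometrically above tier $j_k$.

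**Lemma 4.3** (Usage Halving). *On $\mathcal E$, let $j_k\le j<Q$, and let $(y_i)$ be the ghost run of $(k,j)$. Then*
$$\max_{i\le J}\|x_i-y_i\|^2\le6a(U_{k,j}+\nu),\qquad U_{k,j+1}\le\tfrac12(U_{k,j}+\nu).$$

*Proof.* Let $U_{k,j}(i)$ count only the steps before $i$. We prove by induction that, for $i\le J+1$,
$$\tfrac12\|x_i-y_i\|^2\le3aU_{k,j}(i)-6aU_{k,j+1}(i)+2\eta^2G^2(i-1).\tag{7}$$
Both conclusions follow from (7) and (2). For the second, take $i=J+1$ and use that the left side is nonnegative.

At $i=1$, both sides of (7) vanish. Suppose it holds at some $i\le J$. By (2) and (6),
$$4\sigma^2\|x_i-y_i\|^2\le24\sigma^2a(U_{k,0}+\nu)\le a^2n_j.\tag{8}$$

Let $\phi$ be the member selected by the full run, and let $g,g'$ be the subgradients used by the full and ghost runs. Projection is nonexpansive and $\|g-g'\|\le2G$, so
$$\tfrac12\|x_{i+1}-y_{i+1}\|^2\le\tfrac12\|x_i-y_i\|^2+\eta\big(\langle g,y_i-x_i\rangle+\langle g',x_i-y_i\rangle\big)+2\eta^2G^2 .$$
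Write $\Psi$ for the maximum of the ghost family. Convexity gives $\langle g,y_i-x_i\rangle\le\phi(y_i)-\Phi(x_i)$. The sum of the two inner products is therefore at most $P+P'$, where
$$P=\phi(y_i)-\Psi(y_i),\qquad P'=\Psi(y_i)+\langle g',x_i-y_i\rangle-\Phi(x_i).$$

If $\phi$ belongs to both families, then $P\le0$. Otherwise $\phi=\phi_{k,j'}$ with $j'\ge j$, and (3) at $y_i$ gives
$$P\le\big(\mu_k(y_i)+a-6aj'\big)-\big(\mu_k(y_i)-6aj-2a\big)\le3a-6a\,\mathbf 1\{j'>j\}.$$

If the ghost run selects a member of both families, convexity of that member gives $P'\le0$. Otherwise it selects the added function. In that case, use $\Phi\ge\phi_{k,j}$, then (4) at $y_i$, and then (8):
$$P'\le\mu_k(y_i)+\langle\nabla\mu_k(y_i),x_i-y_i\rangle-2a-f_{k,j}(x_i)\le\frac{2\sigma}{\sqrt{n_j}}\|x_i-y_i\|-a\le0.$$

Thus $\eta(P+P')$ is at most the increment of $3aU_{k,j}(\cdot)-6aU_{k,j+1}(\cdot)$ at step $i$. This proves (7) at $i+1$. $\square$

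After $H-1$ halvings, the usage is so small that no higher tier is selected at all.

**Lemma 4.4** (Highest Selected Tier). *On $\mathcal E$, the full run never selects a tier $(k,j')$ with $j'\ge j_k+H$.*

*Proof.* Put $j=j_k+H-1$, which is less than $Q$. Iterating Lemma 4.3 and using (2),
$$U_{k,j}\le\nu+2^{-(H-1)}\cdot6\kappa^2\nu\le2\nu .$$
The ghost run of $(k,j)$ therefore satisfies $\|x_i-y_i\|^2\le18a\nu=3a^2/G^2$ for all $i\le J$. By (4) at $y_i$ and the Lipschitz property of $\mu_k$,
$$f_{k,j}(x_i)\ge\mu_k(x_i)-a-(2L+2\sigma)\|x_i-y_i\|\ge\mu_k(x_i)-(1+2\sqrt3)a>\mu_k(x_i)-5a .$$
Suppose a tier $(k,j')$ with $j'>j$ is first selected at step $i$. Lemma 4.2 gives
$$\phi_{k,j'}(x_i)\le\mu_k(x_i)+a-6a(j+1)<\phi_{k,j}(x_i),$$
which contradicts its selection. $\square$

**Proposition 4.5** (One Epoch). *On $\mathcal E$, Algorithm 1 returns a point with $F(\bar x)-F^\star\le9H^2a$. The number of samples it requests is at most*
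$$12H^3K\Big(\frac{s^2}{a^2}+\frac Ca\Big)+192H^2\frac{\sigma^2D^2}{a^2}.$$

*Proof.* We first show that Algorithm 1 follows the full run. Suppose they agree before step $i$. By Lemma 4.4, every collected tier of source $k$ has level at most $j_k+H\le Q$, so it belongs to the full family.

Let $(k,j)$ be the highest collected tier of source $k$, and let $j<j'\le Q$. Neither $(k,j)$ nor $(k,j')$ has been selected, so Lemma 4.2 gives
$$\phi_{k,j'}(x_i)\le\mu_k(x_i)+a-6a(j+1)<\mu_k(x_i)-a-6aj\le\phi_{k,j}(x_i).$$
Hence the full run selects a collected tier, and the two procedures agree at step $i$.

*Accuracy.* By (3), $\Phi(\theta^\star)\le F^\star+a$. The standard projected subgradient bound gives
$$\frac1J\sum_{i=1}^J\Phi(x_i)\le\Phi(\theta^\star)+\frac{D^2}{2\eta J}+\frac{\eta G^2}2\le F^\star+2a .$$
Tier $(k,Q)$ is never selected. By Lemma 4.2, for every $k$ and $i\le J$,
$$\mu_k(x_i)\le f_{k,Q}(x_i)+a\le\Phi(x_i)+6aQ+a .$$
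Convexity of $F$ now gives $F(\bar x)-F^\star\le(6Q+3)a\le9H^2a$.

*Samples.* Group sizes double every $H$ tiers, so source $k$ supplies at most
$$H\sum_{j\le j_k+H}n_j\le4H^2n_{j_k}$$
samples. Minimality in (6), together with $n_0\ge2$, gives $n_{j_k}\le n_0+48\sigma^2U_{k,0}/a$. Sum over $k$, using $\sum_kU_{k,0}=D^2/a$ and $n_0\le3H(s^2/a^2+C/a)$. $\square$

The last summation explains why $\sigma D$ carries no factor $\sqrt K$: all sources share one usage budget.

**Proof of Theorem 3.1.** For part (a), imagine that all epochs run to completion, and charge only the first $T$ rounds. In every epoch $\epsilon_r\ge C/(2T)$, so $\kappa\le9H^2e^\Lambda$. For $c_0$ large enough, we have $2^H\ge12\kappa^2$, and (5) is at most
$$60\cdot9^4H^{13}e^{5\Lambda-H}\le T^{-2}.$$
All epochs therefore succeed with probability at least $1-1/T$. Failure adds at most $C$ to the expected regret.

Suppose all epochs succeed, and write $A=\sigma D+s\sqrt K$. By Proposition 4.5, epoch $r$ requests
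$$N_r=O\big(H^7A^2/\epsilon_r^2+H^5CK/\epsilon_r\big)$$
samples. The model deployed during this epoch has excess loss at most $\epsilon_{r-1}=2\epsilon_r$. After the last epoch, the excess loss is at most $C/T$.

Let $\bar\epsilon=C/T+H^{7/2}A/\sqrt{MT}$. Separating the epochs with $\epsilon_{r-1}>\bar\epsilon$ gives
$$R\le\bar\epsilon T+\sum_{r:\,\epsilon_{r-1}>\bar\epsilon}2\epsilon_r\Big(K+\frac{N_r}M\Big)\le\bar\epsilon T+2CK+O\Big(\frac{H^7A^2}{M\bar\epsilon}+\frac{H^6CK}M\Big).$$
Here we summed geometric series and used that there are $O(H)$ epochs. Substituting $\bar\epsilon$ proves (a). Part (b) is proved in Appendix A.1. $\square$

## 5. Conclusions and Future Work

For convex losses, the optimal minimax regret consists, up to logarithms, of three costs: visiting the sources, gradient noise shared across them, and loss noise paid for each source. Large gradients and disagreement between sources affect the regret only through logarithms.

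Three questions remain open. The first is how far the logarithmic factors in Theorem 3.1(a) can be reduced. The second is whether the same regret is possible with substantially fewer gradient evaluations. The third is whether the product $dK$ in part (b) can be replaced by $d+K$.

## References

Bai, H., Yu, D., Li, S., Luo, H., and Zhang, L. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

Blum, A. and Hardt, M. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

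Haghtalab, N., Jordan, M. I., and Zhao, E. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

Lan, G. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

Lan, G. Gradient sliding for composite optimization. *Math. Program.*, 2016.

Liu, H. and Tong, J. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

Nguyen, Q., Mehta, N. A., and Guzmán, C. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.

Soma, T., Gatmiry, K., Gupta, S., and Jegelka, S. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

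Zang, C., Turkcan, M. K., Zussman, G., Kostic, Z., and Ghaderi, J. Adaptive data collection for robust learning across multiple distributions. ICML, 2025.

Zang, C., Dong, H., Turkcan, M. K., Zussman, G., Kostic, Z., and Ghaderi, J. Dynamic minimax regret optimization for robust LLM post-training. arXiv:2610.06329, 2026.

Zhang, L., Zhao, P., Zhuang, Z.-H., Yang, T., and Zhou, Z.-H. Stochastic approximation approaches to group distributionally robust optimization. NeurIPS, 2023.

Zhang, Z., Zhan, W., Chen, Y., Du, S. S., and Lee, J. D. Optimal multi-distribution learning. COLT, 2024.

## A. Proofs

### A.1. Proof of Theorem 3.1(b)

The construction combines control variates (Johnson & Zhang, 2013) with many cheap steps per expensive query, as in gradient sliding (Lan, 2016). It also uses the majority selection rule of Nemirovski and Yudin (1983) and the influence function of Catoni (2012).

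**Stored Estimates.** Let $\mathcal N\subset\Theta$ be a $\rho$-net with $\rho=C/(GT)$ and
$$|\mathcal N|\le(1+2D/\rho)^d\le e^{2d\Lambda}.$$
Store $m=\lceil8\ln(2KT|\mathcal N|)\rceil=O(d\Lambda)$ samples from each source. This costs at most $CK(1+m/M)$ regret.

For $y\in\mathcal N$, let $\tilde\mu_k(y)$ be a median of the stored losses of source $k$. Let $\tilde g_k(y)$ be a stored gradient that lies within $4\sigma$ of more than half of that source's stored gradients, or zero if there is none.

Chebyshev's and Hoeffding's inequalities show that the following holds except with probability $2K|\mathcal N|e^{-m/8}\le1/T$. For every $k$ and $y\in\mathcal N$, more than half of the stored losses are within $2s$ of $\mu_k(y)$, and more than half of the stored gradients are within $2\sigma$ of $\nabla\mu_k(y)$. Since two majorities intersect,
$$|\tilde\mu_k(y)-\mu_k(y)|\le2s,\qquad\|\tilde g_k(y)-\nabla\mu_k(y)\|\le6\sigma.\tag{9}$$
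Failure adds at most $C$ to the expected regret. Condition on a store that satisfies (9).

**One Epoch.** Given a budget $n$, choose an integer $J\ge n$ with $(LD+C\sqrt{8\ln K})/\sqrt J\le C/T$. Set
$$\alpha=n/J,\qquad V_1=L^2+37\sigma^2/\alpha,\qquad V_2=C^2+5Ks^2/\alpha,$$
$$\eta=D/\sqrt{JV_1},\qquad\gamma=\sqrt{2\ln K/(JV_2)},\qquad q(z)=1+z+z^2/2 .$$
We may assume $L>0$, since otherwise the regret is zero.

Start from any $x_1\in\Theta$ and weights $W_k=1$. At step $i\le J$, let $y_i$ be a net point nearest to $x_i$, and draw a source $k_i$ from $p_i\propto(W_k)_k$. Draw independent coins $B\sim\mathrm{Ber}(\alpha)$ and $B_k\sim\mathrm{Ber}(\alpha/K)$, and form
$$g=\tilde g_{k_i}(y_i)+\frac B\alpha\big(\nabla\ell(y_i,X)-\tilde g_{k_i}(y_i)\big),\qquad u_k=\tilde\mu_k(y_i)+\frac{KB_k}\alpha\big(\ell(y_i,X_k)-\tilde\mu_k(y_i)\big).$$
The fresh samples $X\sim\mathcal D_{k_i}$ and $X_k\sim\mathcal D_k$ are requested only when their coins equal one. Update $x_{i+1}=\Pi(x_i-\eta g)$ and $W_k\leftarrow W_k\,q(\gamma u_k)$. Return $\bar y=J^{-1}\sum_iy_i$. The expected number of requests is $2n$.

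Given the past, $g$ has mean $\sum_kp_{i,k}\nabla\mu_k(y_i)$ and $u_k$ has mean $\mu_k(y_i)$. By (9), their second moments are at most $V_1$ and $V_2$. With $v_i=\sum_kp_{i,k}\mu_k(y_i)$, the projected subgradient bound gives
$$\frac1J\,\mathbb E\sum_i v_i\le F^\star+D\sqrt{V_1/J}+L\rho.\tag{10}$$

Applying $\ln(1+z)\le z$ to each change in the total weight gives, for the final weights,
$$\mathbb E\max_k\ln W_k\le\ln K+\gamma\,\mathbb E\sum_iv_i+\gamma^2JV_2/2 .$$
Also $q(z)q(-z)=1+z^4/4\ge1$. Hence the conditional mean of $1/q(\gamma u_k)$ is at most $\exp(-\gamma\mu_k(y_i)+\gamma^2V_2/2)$. It follows that
$$Z_k=W_k^{-1}\exp\Big(\gamma\sum_i\mu_k(y_i)-\gamma^2JV_2/2\Big)$$
has mean at most one, and so $\mathbb E\max_k\ln Z_k\le\ln K$. Adding the two bounds yields
$$\frac1J\,\mathbb E\max_k\sum_i\mu_k(y_i)\le\frac1J\,\mathbb E\sum_iv_i+\sqrt{8V_2\ln K/J}.$$
Together with (10) and convexity, this gives
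$$\mathbb EF(\bar y)-F^\star\le7(\sigma D+s\sqrt{K\ln K})/\sqrt n+2C/T.\tag{11}$$

**Regret.** Epoch $r=0,1,\dots$ uses $n=2^rKM$. If necessary, it is padded to last $2^rK$ rounds, and the extra data are discarded. Given the past, its expected length is at most $4\cdot2^rK$.

Let $E$ be the least nonnegative integer with $2^EK\ge T$. Epochs $0,\dots,E$ cover the horizon. Epoch $0$ costs at most $4CK$ in expectation. If $E\ge1$, then $2^EK<2T$, and by (11) the remaining epochs cost at most
$$\sum_{r=1}^E4\cdot2^rK\left(\frac{7(\sigma D+s\sqrt{K\ln K})}{\sqrt{2^{r-1}KM}}+\frac{2C}T\right)=O\Big((\sigma D+s\sqrt{K\ln K})\sqrt{T/M}+C\Big).$$
Adding the cost of the store proves (b). $\square$

### A.2. Proof of Proposition 3.3

We give one construction for each term. The second adapts the opposite-slopes construction of Soma et al. (2022). Put $n=MT$. In the first two constructions, $\Theta=[-D/2,D/2]$ and $u=2\theta/D$. Their gradients are noiseless and have magnitude at most $C/D\le L$.

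**Visiting the Sources.** Choose a source and a sign $\omega$ uniformly at random. The chosen source has the deterministic loss $C(1+\omega u)/2$, and all others have loss zero. Then $F^\star=0$.

With probability at least $1-(t-1)/K$, the chosen source has not been sampled before round $t$. On this event the sign is independent of $\theta_t$, so the expected excess loss is $C/2$. Summing over $t\le\min\{K,T\}$ gives regret at least $C\min\{K,T\}/4$. This proves the proposition when $T\le K$, so assume $T>K$.

**Loss Noise.** Let $\beta=\frac12\sqrt{(K-1)/n}\le\frac12$ and $\Delta=s\beta/4$. Source 1 has loss $C/2-\Delta u$. Every other source has loss $C/2+\Delta u+sY/2$, where $Y\in\{-1,1\}$. These losses lie in $[0,C]$ and have variance at most $s^2$.

Under $P_0$, all signs $Y$ are fair. Choose a source $k\ge2$ that supplies at most $n/(K-1)$ samples in expectation under $P_0$. Under $P_1$, the signs of this source have mean $\beta$, and everything else is unchanged.

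The KL divergence per sample from source $k$ is $-\frac12\ln(1-\beta^2)\le\beta^2$. By the chain rule, the divergence between the two transcripts is at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The excess loss is $\Delta|u|$ under $P_0$ and $\Delta(1+u)$ under $P_1$. These sum to at least $\Delta$ for every $u$. Thus the two expected regrets sum to at least $\Delta T/2$, and one of them is at least
$$\frac{\Delta T}4=\frac s{32}\sqrt{(K-1)T/M}.$$

**Gradient Noise.** Let $\lambda=\min\{C/2,\ \sigma D/\sqrt{8n}\}$. Choose an integer $b\ge\max\{1,\lambda^2/s^2\}$ and set $d=2nb$. Let $\Theta$ consist of the points $\theta=Du/(2\sqrt d)$ with $u\in[-1,1]^d$. Draw $\omega$ uniformly from $\{-1,1\}^d$.

All sources are identical. A sample consists of $b$ independent uniform coordinates $I_1,\dots,I_b$ and their signs, and has loss
$$\ell=\frac C2+\frac\lambda b\sum_{h=1}^b\omega_{I_h}u_{I_h}\in[0,C].$$
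Its variance is at most $\lambda^2/b\le s^2$. The gradient variance is at most $4\lambda^2d/(bD^2)\le\sigma^2$, and the mean gradient has norm $2\lambda/D\le L$.

The excess loss equals $(\lambda/d)\sum_{j=1}^d(1+\omega_ju_j)$. At most $nb=d/2$ signs are ever observed. Every term of the sum is nonnegative, and each unobserved coordinate contributes $\lambda/d$ to the excess loss in expectation. The expected regret is therefore at least
$$\frac{\lambda T}2=\min\Big\{\frac{CT}4,\ \frac{\sigma D}{2\sqrt8}\sqrt{T/M}\Big\}.$$

In each randomized construction, some fixed instance has at least the average regret. Taking the largest of the three bounds proves the proposition. $\square$
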